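\documentclass[letterpaper,journal,onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,booktabs,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{The Holevo bound is tight up to subpolynomial factors for abelian and group Choi pure state ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identifying one of $n$ pure states requires $\Omega(K)$ copies, where $K$ is the largest value, over all subensembles, of the logarithm of the number of states divided by the von Neumann entropy of their average. We prove a converse to this single-copy Holevo bound for central ensembles. These include every pure state orbit of a unitary representation of a finite abelian group, and the Choi states of every finite group of unitaries. For them, $K\exp(O(\Lambda^{2/3}))$ copies suffice, where $\Lambda=\log K+\log\log(16n)$. In the abelian case the overhead drops to $\exp(O(\log^2(2\Lambda)))$. The same estimates hold for the total variation mixing time of every ergodic random walk on a finite abelian group and, with the larger overhead, of every ergodic tensor product Markov chain. The proof replaces quantum side information by a classical variable, using measurements whose weights depend on the unknown label while their directions do not. We do not treat mixed or non-central ensembles.
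\end{abstract}

\section{Introduction}
Let $\ket{\psi_1},\ldots,\ket{\psi_n}$ be pairwise different pure states, with $n\ge2$. Their discrimination sample complexity $k$ is the least number of copies from which some measurement identifies each state with probability at least $2/3$. Replacing $2/3$ by another constant in $(1/2,1)$ changes $k$ by a constant factor. For geometrically uniform (GU) ensembles, the worst-case and minimum-error sample complexities coincide \cite{ZL}.

General upper bounds on $k$ come from pairwise fidelities \cite{BK,HW,Mon}, and can be too large by a factor of order $\log n$. Finding a sharper general estimate is an open direction \cite{Cheng,ZL}. Sharp answers are known for particular families, such as binary phase states \cite{ABDY} and stabilizer states \cite{HL}. Zhou and Leditzky \cite{ZL} identify $k$, for GU pure states, with the mixing time of a Hadamard channel, and for Gelfand pairs with that of a classical walk. Their tight formula uses a generalized Dobrushin coefficient, which involves all powers of the channel. To evaluate it, one still has to analyze many copies.

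Lower bounds, on the other hand, are often obtained from one copy. One selects many states that have little von Neumann entropy on average, and applies Holevo's theorem \cite{Holevo}; see for example \cite{Haah,ABDY}. This method can lose logarithmic factors \cite{Haah,HN}. Can it lose a power of $\log n$, so that an ensemble is hard to learn although no subensemble reveals this at the level of one copy? In classical statistics, entropy lower bounds are tight in wide generality \cite{YB}. There, observed samples leave a posterior distribution, to which a one-sample estimate can be applied again. Unmeasured quantum copies leave no posterior, and measuring them may destroy most of their information.

We show that no power of $\log n$ is lost for a class that contains all the feature-map phase states of \cite{ZL} and the Choi states of every finite group of unitaries. Through the correspondence of \cite{ZL}, this is also a theorem about Markov chains. Entropy bounds are known to give the mixing time of most random abelian Cayley graphs \cite{HO}. Volume bounds on quotients give that of Brownian motion on flat tori up to polylogarithmic factors \cite{DR,RS}. Cutoff criteria for abelian walks are developed in \cite{BHS}. To our knowledge, no comparable converse to an entropy bound has been published for arbitrary step distributions on arbitrary finite abelian groups, or for tensor product chains \cite{BDLT} of arbitrary finite groups.

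\section{Overview of main results}\label{sec:overview}
Logarithms are natural unless a base is shown. The letter $C$ and the constants in $O(\cdot)$ are absolute.

\subsection{The Holevo ratio and central ensembles}
Writing $S$ for the von Neumann entropy, define the \emph{Holevo ratio}
\begin{align}
K\coloneqq\max_{T:\,|T|\ge2}\frac{\log|T|}{S(\rho_T)}\ \ge 1,
\qquad
\rho_T\coloneqq\frac1{|T|}\sum_{x\in T}\ket{\psi_x}\bra{\psi_x},
\end{align}
where $T$ ranges over sets of labels. It depends only on the spectra of the principal submatrices of the one-copy Gram matrix. We also set
\begin{align}
L\coloneqq\log\log(16n)>1,\qquad\Lambda\coloneqq\log K+L.
\end{align}

\begin{defn}
Let $G$ be a finite group of order $n$. A family of unit vectors $(\ket{\psi_g})_{g\in G}$ is a \emph{central ensemble} if
\begin{align}
\braket{\psi_g|\psi_h}=\tau(U_g^\dagger U_h),
\end{align}
where $U$ is a projective unitary representation of $G$ with $U_e=\one$, and $\tau$ is a tracial state on the algebra spanned by the $U_g$.
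\end{defn}

There are two main examples. If $G$ is abelian and $U$ is an ordinary unitary representation, then every orbit $U_g\ket\psi$ is central, since every state on a commutative algebra is tracial. For any $G$ and any projective $U$, the Choi states $(U_g\otimes\one)\ket{\Phi}$, with $\ket\Phi$ maximally entangled, are central. For ordinary representations, centrality means that the overlap is a class function. In the language of \cite{ZL}, this is the Gelfand pair formed by $G\times G$ and its diagonal subgroup.

\subsection{A converse to the Holevo bound}
\begin{thm}\label{thm:main}
For every central ensemble of $n\ge2$ pairwise different states and every integer $y\ge1$,
\begin{align}\label{eq:main}
\frac K{13}\le k\le K\exp\left(C\left(\frac Ly+y^2+y\log(2\Lambda)\right)\right).
\end{align}
In particular, $k\le K\exp(O(\Lambda^{2/3}))$.
\end{thm}

\begin{thm}\label{thm:abelian}
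If the $n\ge2$ pairwise different states are $U_g\ket\psi$ for an ordinary unitary representation of a finite abelian group, then
\begin{align}
\frac K{13}\le k\le K\exp\big(C\log^2(2\Lambda)\big).
\end{align}
\end{thm}

Fixing $y$ in \eqref{eq:main} gives $k\le C_\epsilon K(\log (eK))^{C_\epsilon}(\log n)^\epsilon$ for every $\epsilon>0$. For comparison, the Barnum--Knill bound together with \eqref{eq:gap} below gives $k=O(K\log(2K)\log n)$. Suppose that $\log n$ and $K$ are at most polynomial in a size parameter $N$, such as the number of qubits. Then for central ensembles $k=K\cdot N^{o(1)}$, so the Holevo bound gives the correct exponent of the sample complexity.

Example~\ref{ex:losses} shows that an overhead of order $\Lambda$ is sometimes necessary. It also shows that the maximum defining $K$ cannot be restricted to subgroups.

\subsection{Mixing times}
Let $\mu$ be a probability measure on the ordinary irreducible representations $\lambda$ of $G$, with characters $\chi_\lambda$ and dimensions $d_\lambda$. The tensor product chain tensors its current representation with $\lambda\sim\mu$, and moves to an irreducible summand chosen proportionally to dimension. For abelian $G$ it is an arbitrary random walk on $\hat G$. Put $\varphi=\sum_\lambda\mu(\lambda)\chi_\lambda/d_\lambda$. The chain is ergodic when $|\varphi(g)|<1$ for all $g\ne e$.

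\begin{cor}\label{cor:mixing}
For an ergodic tensor product chain on a group of order $n\ge2$, let
\begin{align}
K=\max_{T\subseteq G,\,|T|\ge2}\frac{\log|T|}{S\big(|T|^{-1}[\varphi(g^{-1}h)]_{g,h\in T}\big)}.
\end{align}
The total variation mixing time satisfies $\Omega(K)\le t_{\mathrm{mix}}(1/4)\le K\exp(O(\Lambda^{2/3}))$. If $G$ is abelian, then $t_{\mathrm{mix}}(1/4)\le K\exp(O(\log^2(2\Lambda)))$.
\end{cor}

\subsection{Classical sketches}
Let $X$ be the uniformly random label. If $t$ copies leave much uncertainty about $X$ and one more copy removes little of it, we must exhibit a large set of states with small entropy. It is enough to find a classical variable $Y$ that leaves much uncertainty about $X$, but little entropy in one copy. This is the trade-off studied in \cite{HJW}.

We obtain $Y$ from measurements whose effects have the form $w(x,y)\ket{e_y}\bra{e_y}$, where the weights may depend on the true label $x$. A learner cannot perform such a measurement. However, the data processing inequality applies to it for each fixed $x$, and the states it leaves on other systems depend only on $e_y$. We call the outcome a \emph{sketch}. Proposition~\ref{prop:sketch} constructs sketches of central ensembles that reveal little about the label. Sketching blocks of $2^{\ell-1},\ldots,2,1$ copies in turn halves the entropy along with the block size, up to a controlled error. The result is a single entropy inequality, Theorem~\ref{thm:key}, from which both main theorems follow.

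\subsection{Summary of results in a table}
\begin{table}[H]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Pure state ensemble} & \textbf{Estimate for $k/K$} & \textbf{Source}\\
\midrule
Arbitrary & between $1/13$ and $O(\log(2K)\log n)$ & standard \cite{Holevo,BK}\\
Central, any finite group & at most $\exp(O(\Lambda^{2/3}))$ & Theorem~\ref{thm:main}\\
GU, ordinary representation of an abelian group & at most $\exp(O(\log^2(2\Lambda)))$ & Theorem~\ref{thm:abelian}\\
Certain abelian GU ensembles & $\Omega(\Lambda)$ & Example~\ref{ex:losses}\\
\bottomrule
\end{tabular}
\caption{The sample complexity compared with the Holevo ratio}
\end{table}

\subsection{Organization of this article}
Section~\ref{sec:prelim} fixes notation and proves the lower bound. Section~\ref{sec:sketch} constructs sketches. Section~\ref{sec:general} proves the entropy inequality and Theorem~\ref{thm:main}, and Section~\ref{sec:abelian} proves Theorem~\ref{thm:abelian}.

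\section{Preliminaries}\label{sec:prelim}
\subsection{Entropies of ensembles}
All systems are finite-dimensional. An ensemble $A$ is a family of states $(\alpha_x)_{x\in G}$, and a classical channel is an ensemble of diagonal states. Unless another prior is specified, $X$ is uniform on $G$. We write $AB$ for the family $(\alpha_x\otimes\beta_x)$, $B^t$ for $t$ copies of $B$, and $S(A)$ for the entropy of the average state. As usual, $S(A|B)=S(AB)-S(B)$. Entropies of classical variables are denoted by $H$.

We use strong subadditivity and data processing freely \cite{Wilde}. Since ensembles are independent given $X$,
\begin{align}
I(X;A|R)&=H(X|R)-H(X|AR)=S(A|R)-S(A|X),\label{eq:cmi}\\
I(X;AA'|R)&\le I(X;A|R)+I(X;A'|R).\label{eq:subadd}
\end{align}
If $A$ is pure, then $S(A|X)=0$, so $0\le S(A|R)\le H(X|R)$. For the ensemble $B$ to be discriminated we put $h(t)\coloneqq H(X|B^t)$. Its decrements $h(t)-h(t+1)=S(B|B^t)$ are nonnegative and nonincreasing, so for even $t\ge2$,
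\begin{align}\label{eq:convex}
S(B|B^t)\le 2h(t/2)/t.
\end{align}

\subsection{Spectral measures}
Fix a multiplier on $G$. The characters $\chi_\lambda$ of the irreducible projective representations with this multiplier are orthonormal for the uniform measure on $G$, and $\pi(\lambda)\coloneqq d_\lambda^2/n$ is a probability measure. We use the same letter $\pi$ for every multiplier.

For a central ensemble $B$, discard the blocks on which $\tau$ vanishes. The algebra spanned by the $U_g$ and its trace then take the form
\begin{align}
\cA=\bigoplus_{\lambda\in\supp\mu}M_{d_\lambda},\qquad\tau=\sum_\lambda\frac{\mu(\lambda)}{d_\lambda}\tr_\lambda .
\end{align}
We call the probability measure $\mu$ the \emph{spectral measure} of $B$. Up to an isometry, $B$ consists of the vectors $U_g$ in the Hilbert space $\cA$ with $\braket{a|a'}=\tau(a^\dagger a')$. We write $\varphi_B(g)=\tau(U_g)$. For nonempty $F\subseteq\supp\mu$, let $\one_F$ be the corresponding central projection, and let $B_F$ be the central ensemble with spectral measure $\mu(\cdot\,|F)$. Its vectors are $U_gw_F$, where $w_F=\one_F/\sqrt{\mu(F)}$.

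By Schur orthogonality, the average state of $B$ equals $\mu(\lambda)/d_\lambda^2$ times the identity on the block $M_{d_\lambda}$. Hence
\begin{align}\label{eq:spectral}
S(B)=\sum_\lambda\mu(\lambda)\log\frac{d_\lambda^2}{\mu(\lambda)},\qquad
H(X|B)=\sum_\lambda\mu(\lambda)\log\frac{\mu(\lambda)}{\pi(\lambda)}.
\end{align}
The pretty good measurement succeeds on every label with probability
\begin{align}\label{eq:pgm}
\Big(\sum\nolimits_\lambda\sqrt{\mu(\lambda)\pi(\lambda)}\Big)^2\in\big[(1-d)^2,\,1-d^2\big],\qquad d=d_{\mathrm{TV}}(\mu,\pi).
\end{align}
If $R$ is central with spectral measure $\zeta$, then $BR$ is central. Its spectral measure $\mu*\zeta$ is the law of $\omega$ under
\begin{align}\label{eq:joint}
P(\lambda,\sigma,\omega)=\mu(\lambda)\zeta(\sigma)\frac{N_{\lambda\sigma}^\omega d_\omega}{d_\lambda d_\sigma},
\end{align}
where $N_{\lambda\sigma}^\omega$ is the multiplicity of $\omega$ in $\lambda\otimes\sigma$.

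\subsection{Basic properties of the Holevo ratio}
\begin{lem}\label{lem:lower}
Every pure state ensemble satisfies $k\ge K/13$.
\end{lem}
\begin{proof}
Let the label be uniform on $T$. By Holevo's theorem, the outcome of a measurement on $k$ copies has mutual information at most $kS(\rho_T)$ with the label. If it is correct with probability at least $2/3$, this information is at least the binary relative entropy between $2/3$ and $1/|T|$. The latter exceeds $0.056$ for $|T|=2$ and $0.23$ for $|T|=3$, and it always exceeds $\frac23\log|T|-0.64$. In all cases it is at least $\frac1{13}\log|T|$.
\end{proof}

Let $B^{\times N}$ denote the ensemble $\ket{\psi_{x_1}}\otimes\cdots\otimes\ket{\psi_{x_N}}$, labeled by $G^N$.

\begin{lem}\label{lem:kraft}
For any joint law of $(X_1,\ldots,X_N)$ and a classical variable $Y$,
\begin{align}
H(X_1\ldots X_N|Y)\le 2K\,S(B^{\times N}|Y)+N/2.
\end{align}
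\end{lem}
\begin{proof}
First take $N=1$ and trivial $Y$. Let $\rho$ be the average state, and list the support of the prior so that $c_i=-\braket{\psi_i|\log\rho|\psi_i}$ is nondecreasing. The first $i$ labels form a set $T$ with $S(\rho_T)\le-\tr\rho_T\log\rho\le c_i$. Thus $\log i\le Kc_i$. Comparing the prior with the distribution proportional to $i^{-2}$ gives
\begin{align}
H(X_1)\le 2K\,\bE c_{X_1}+\log\sum_{i\ge1}i^{-2}\le2KS(\rho)+1/2.
\end{align}
In general, apply this to $X_i$ conditionally on $(X_{<i},Y)$. Then use $S(B_i|X_{<i}Y)\le S(B_i|B_{<i}Y)$, where $B_i$ is the $i$-th tensor factor, and sum over $i$.
\end{proof}

The next lemma reduces the upper bounds to making $h(t)$ moderately small.

\begin{lem}\label{lem:finish}
For a central ensemble of pairwise different states and every $t\ge1$,
\begin{align}
k\le t+O\big((1+h(t))K\log(2K)\big).
\end{align}
\end{lem}
\begin{proof}
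Let $1-\gamma=\max_{g\ne e}|\varphi_B(g)|$. The average of a closest pair of states has eigenvalues $\gamma/2$ and $1-\gamma/2$, and has entropy at least $(\log2)/K$. Therefore
\begin{align}\label{eq:gap}
1/\gamma=O(K\log(2K)).
\end{align}
Put $a=12(1+h(t))$, and let $m$ be the restriction of $\mu^{*t}$ to $\{\mu^{*t}\le e^a\pi\}$. The negative part of $\log(\mu^{*t}/\pi)$ has $\mu^{*t}$-mean at most $1$. So by \eqref{eq:spectral} and Markov's inequality, $m$ has mass $|m|\ge11/12$. With $\varphi_m=\sum_\lambda m(\lambda)\chi_\lambda/d_\lambda$, Cauchy--Schwarz and orthogonality give
\begin{align}
\big\|m*\mu^{*s}-|m|\pi\big\|_1^2\le\sum_{g\ne e}|\varphi_m(g)|^2|\varphi_B(g)|^{2s}\le(1-\gamma)^{2s}\sum_\lambda\frac{m(\lambda)^2}{\pi(\lambda)}\le e^{a-2\gamma s}.
\end{align}
Hence $d_{\mathrm{TV}}(\mu^{*(t+s)},\pi)\le1/6$ for some $s=O(a/\gamma)$, and \eqref{eq:pgm} exceeds $2/3$.
\end{proof}

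\begin{ex}\label{ex:losses}
(i) Two states with overlap $1-\gamma$ form a $\mathbb Z_2$ orbit. As $\gamma\to0$ we have $k=\Theta(1/\gamma)$ and $1/K=\Theta(\gamma\log(1/\gamma))$, so $k=\Theta(K\log K)$.

(ii) Take two states with overlap $1/2$. Under the prior $(p,1-p)$ with $p\le1/2$, the average state has determinant $\frac34p(1-p)$. Its smaller eigenvalue is thus at least $\frac38p$, and its entropy is at least $\frac38$ of that of the prior. By the chain rule used in Lemma~\ref{lem:kraft}, the ensemble $B^{\times N}$ on $\mathbb Z_2^N$ has $K\le8/3$. Its optimal success probability with $t$ copies is $(1-\Theta(4^{-t}))^N$, so $k=\Theta(\log N)=\Theta(K\log\log n)$.

(iii) For prime $n$, the states $(\ket0+e^{2\pi ig/n}\ket1)/\sqrt2$ correspond to the walk on $\mathbb Z_n$ with steps $0$ and $1$, so $k=\Theta(n^2)$. The only nontrivial subgroup has ratio $\log_2n$.
\end{ex}

\section{Classical sketches of pure state ensembles}\label{sec:sketch}
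\subsection{Data processing for label-dependent measurements}
No symmetry is needed in this subsection.

\begin{defn}
A \emph{sketch} of a pure ensemble $B=(\ket{b_x})$ is a classical channel $P(y|x)$ with finitely many outputs, together with unit vectors $\ket{e_y}$, such that for every $x$,
\begin{align}\label{eq:sketch}
E_x\coloneqq\sum_{y:\,P(y|x)>0}\frac{P(y|x)}{|\braket{e_y|b_x}|^2}\ket{e_y}\bra{e_y}\le\one,
\end{align}
with all denominators nonzero. Given a prior, its \emph{cost} is $\kappa=\bE\log|\braket{e_Y|b_X}|^{-2}$.
\end{defn}

\begin{lem}\label{lem:dpi}
If $Y$ is a sketch of $B$, then for every prior and every ensemble $A$,
\begin{align}
S(A|Y)\le S(A|B)+\kappa.
\end{align}
\end{lem}
\begin{proof}
Let $\rho_{AB}$ be the average state. Let $M\ge0$ be an operator on $AB$ whose support contains that of $\rho_{AB}$, with $\tr_AM\le\one$. Then $M_y=\braket{e_y|M|e_y}$ is an operator on $A$ of trace at most one. Fix $x$, and measure $B$ using the summands of $E_x$ together with $\one-E_x$. On $\ket{b_x}$ the outcome $y$ has probability $P(y|x)$, and the last outcome never occurs. Apply data processing to the relative entropy between $\alpha_x\otimes\ket{b_x}\bra{b_x}$ and $M$. After cancelling $S(\alpha_x)$, this gives
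\begin{align}
-\tr\big[(\alpha_x\otimes\ket{b_x}\bra{b_x})\log M\big]\ge\sum_yP(y|x)\Big(\log|\braket{e_y|b_x}|^2-\tr\alpha_x\log M_y\Big).
\end{align}
Since $M_y$ does not depend on $x$, we have $-\bE\tr\alpha_X\log M_Y\ge S(A|Y)$. Thus
\begin{align}\label{eq:oneshot}
S(A|Y)\le-\tr\rho_{AB}\log M+\kappa.
\end{align}

The $N$-fold product of the sketch is a sketch of cost $N\kappa$ for the product prior. Let $\mathcal P$ be the pinching onto the eigenspaces of $\rho_B^{\otimes N}$. Their number $v_N$ is polynomial in $N$, and $\rho_{AB}^{\otimes N}\le v_N\mathcal P(\rho_{AB}^{\otimes N})$ by the pinching inequality \cite{Hayashi}. Take
\begin{align}
M=\mathcal P(\rho_{AB}^{\otimes N})\,(\one\otimes\rho_B^{\otimes N})^{-1},
\end{align}
with the inverse taken on the support. The two factors commute, and $\tr_{A^{\times N}}M$ is a projection. By operator monotonicity of the logarithm, $-\tr\rho_{AB}^{\otimes N}\log M\le NS(A|B)+\log v_N$. Insert this into \eqref{eq:oneshot} for the product sketch, divide by $N$, and let $N\to\infty$.
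\end{proof}

\subsection{Three estimates for central side information}
The first estimate distributes a conditional entropy over irreducible representations.

\begin{lem}\label{lem:cost}
Let $B,R$ be central with spectral measures $\mu,\zeta$. There is a function $c_{B|R}\colon\supp\mu\to[0,\infty)$ with $\mu$-mean $S(B|R)$ and the following property. If $V$ is a projective representation whose irreducible constituents lie in $F\subseteq\supp\mu$, then every orbit $\Xi=(V_g\ket\xi)$ of a unit vector satisfies $S(\Xi|R)\le\max_Fc_{B|R}$.
\end{lem}
\begin{proof}
Define
\begin{align}
c_{B|R}(\lambda)=\sum_\omega(\delta_\lambda*\zeta)(\omega)\log\frac{d_\omega^2}{(\mu*\zeta)(\omega)}-S(R).
\end{align}
Its mean is $S(B|R)$ by \eqref{eq:spectral}. Let $\mu'$ give the weights of $\xi$ on the isotypic components of $V$, and let $p$ give those of the generator of $\Xi R$. The isotypic projections are conjugation-invariant elements of the algebra spanned by the diagonal action, and the trace defining $R$ is conjugation-invariant. So $p$ is unchanged if $\ket\xi\bra\xi$ is averaged over $G$, which shows that $p=\mu'*\zeta$.

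The average state of $\Xi R$ is block diagonal over the isotypic components. The block $\omega$ has rank at most $d_\omega^2$, because its range is the image of $M_{d_\omega}$ acting on one vector. Hence
\begin{align}
S(\Xi R)\le\sum_\omega p(\omega)\log\frac{d_\omega^2}{p(\omega)}\le\sum_\omega p(\omega)\log\frac{d_\omega^2}{(\mu*\zeta)(\omega)}=S(R)+\bE_{\mu'}c_{B|R}.
\end{align}
Taking $\Xi=B_{\{\lambda\}}$ also shows that $c_{B|R}(\lambda)\ge0$.
\end{proof}

The second estimate is a representation-theoretic form of the familiar fact that a small sumset forces large additive energy. For central $R$ with spectral measure $\zeta$, set
\begin{align}
f_R=n^{-1/2}\sum_\sigma\sqrt{\zeta(\sigma)}\,\chi_\sigma,\qquad\nu_R=|f_R|^2.
\end{align}
Then $\nu_R$ is a probability measure on $G$. It is conjugation-invariant, since conjugating the argument multiplies all the $\chi_\sigma$ by a common phase. By Cauchy--Schwarz,
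\begin{align}\label{eq:numax}
\max_\eta\nu_R(\eta)\le\pi(\supp\zeta).
\end{align}

\begin{lem}\label{lem:overlap}
For central $B$ and $R$, we have $\sum_\eta\nu_R(\eta)|\varphi_B(\eta)|^2\ge e^{-S(B|R)}$.
\end{lem}
\begin{proof}
With the law \eqref{eq:joint}, we have $f_R\varphi_B=n^{-1/2}\sum_\omega a_\omega\chi_\omega$, where
\begin{align}
a_\omega=\frac{P(\omega)}{d_\omega}\,\bE\Big[\frac{d_\sigma}{\sqrt{\zeta(\sigma)}}\,\Big|\,\omega\Big].
\end{align}
By orthogonality the sum in the statement is $\sum_\omega a_\omega^2$. Two applications of Jensen's inequality give
\begin{align}
\log\sum_\omega a_\omega^2\ge\bE\log\frac{P(\omega)}{d_\omega^2}+\bE\log\frac{d_\sigma^2}{\zeta(\sigma)}=-S(BR)+S(R).
\end{align}
\end{proof}

The third estimate extends subadditivity to generators that are not product vectors. The price is a second system of side information.

\begin{lem}\label{lem:two}
Let $V^1,V^2$ be projective representations on one space, with $V^1_gV^2_h=V^2_hV^1_g$ for all $g,h$. For a unit vector $\xi$, let $\Xi=(V^1_gV^2_g\ket\xi)$ and $\Xi_i=(V^i_g\ket\xi)$. If $W_1,W_2$ are central, then
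\begin{align}
S(\Xi|W_1W_2)\le S(\Xi_1|W_1)+S(\Xi_2|W_2).
\end{align}
\end{lem}
\begin{proof}
Let $w^i_g$ be the vectors of $W_i$, and consider the pure state
\begin{align}
\frac1n\sum_{g,h}\ket g\ket h\otimes V^1_gV^2_h\ket\xi\otimes\ket{w^1_g}\otimes\ket{w^2_h}.
\end{align}
The reduced state of the $i$-th register, for $i=1,2$, is the transpose of the normalized Gram matrix of $\Xi_iW_i$. By purity and subadditivity, the last three registers have entropy at most $S(\Xi_1W_1)+S(\Xi_2W_2)$. The last two have entropy $S(W_1)+S(W_2)$. So the entropy of the third register given the last two is at most the right side of the claim.

The state of the last three registers is an average over independent uniform $g,h$. Conditioning on $a=hg^{-1}$ can only decrease the conditional entropy. For each fixed $a$, the conditional state is the average state of $\Xi W_1W_2$, up to unitaries on the third and fifth registers.
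\end{proof}

\subsection{Construction of sketches}
\begin{prop}\label{prop:sketch}
Let $B,R,W_1,W_2$ be central ensembles on $G$. There is a sketch $Y$ of $B$ whose cost $\kappa$ is the same for all priors, and which satisfies, with $\delta=C\log(2+\log n)$,
\begin{enumerate}
\item[(a)] $\kappa\le S(B|R)+\delta$;
\item[(b)] $H(X|Y)-\kappa\ge H(X|BR)-\delta$;
\item[(c)] $H(X|Y)\le H(X|B)+S(B|R)+\delta$;
\item[(d)] $I(X;Y|W_1W_2)\le S(B|W_1)+S(R|W_2)+\delta$.
\end{enumerate}
\end{prop}
We call $R$ the \emph{reference} of the sketch.

\begin{proof}
Let $\mu,\zeta$ be the spectral measures of $B,R$, and put $\delta_0=\log(2+\log n)$.

\emph{Step 1: level sets.} Partition $\supp\zeta$ into cells on which the integers
\begin{align}
\lfloor\log(\zeta/\pi)\rfloor,\qquad\lceil c_{R|W_2}\rceil
\end{align}
are constant, and let $D$ be a random cell drawn according to $\zeta$. For each $D$, partition $\supp\mu$ according to the values of
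\begin{align}
\lceil\log(\mu/\pi)\rceil,\qquad\lceil c_{B|W_1}\rceil,\qquad\lceil c_{B|R_D}\rceil,
\end{align}
and let $F_0$ be a random cell drawn according to $\mu$. Each of these five integers has mean absolute value at most $\log n+3$. Comparison with a two-sided geometric distribution gives $H(D)+H(F_0|D)=O(\delta_0)$.

By \eqref{eq:spectral} we have $S(R)=H(D)+\bE S(R_D)$, and by concavity $S(BR)\ge\bE S(BR_D)$. Therefore
\begin{align}\label{eq:cells}
\bE S(B|R_D)\le S(B|R)+O(\delta_0).
\end{align}

\emph{Step 2: decomposing the identity.} Fix $D$ and $F_0$, and write $\nu=\nu_{R_D}$. For nonempty $F\subseteq F_0$, define an operator on the Hilbert space $\cA$ of $B$ by
\begin{align}
\Omega_F=\sum_\eta\nu(\eta)\ket{U_\eta w_F}\bra{U_\eta w_F},\qquad\theta_F=\|\Omega_F\|.
\end{align}
Lemmas~\ref{lem:overlap} and \ref{lem:cost} give
\begin{align}\label{eq:theta}
\theta_F\ge\braket{w_F|\Omega_F|w_F}\ge e^{-S(B_F|R_D)}\ge\exp\big(-\max\nolimits_{F_0}c_{B|R_D}\big).
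\end{align}
Since $\nu$ is conjugation-invariant, $\Omega_F$ commutes with the unitary maps $a\mapsto U_gaU_g^\dagger$. Let $v_1,\ldots,v_r\in\one_F\cA$ be an orthonormal basis of its top eigenspace. The element $z_F=\sum_iv_iv_i^\dagger$ of the algebra $\cA$ does not depend on the choice of basis. So it commutes with every $U_g$, and is a nonzero positive central element supported on $F$.

Start with the remainder $\one_{F_0}$. While the remainder is nonzero, let $F$ be its support, and subtract the largest multiple of $z_F$ that keeps it positive semidefinite. The remainder stays central and its support shrinks, so the process ends. We obtain a finite decomposition
\begin{align}\label{eq:decomp}
\one_{F_0}=\sum_jp_j\,v_jv_j^\dagger,\qquad p_j>0,\qquad\sum_jp_j=\mu(F_0),
\end{align}
where $v_j$ is a unit top eigenvector of $\Omega_{F_j}$ for some $F_j\subseteq F_0$. A remainder with support $F$ has $\tau$-value at most $\mu(F)$, and removing the $j$-th term lowers this value by $p_j$. Hence
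\begin{align}\label{eq:greedy}
\sum_jp_j\log\frac1{\mu(F_j)}\le\int_0^{\mu(F_0)}\log\frac1s\,ds=\mu(F_0)\Big(1+\log\frac1{\mu(F_0)}\Big).
\end{align}

\emph{Step 3: the channel.} For fixed $D$, combine the decompositions of all cells $F_0$, so that $\sum_jp_jv_jv_j^\dagger=\one$ and $\sum_jp_j=1$. Abbreviate $\theta_j=\theta_{F_j}$ and $a_j(\eta)=|\braket{v_j|U_\eta w_{F_j}}|^2$. Independently of $X$, draw $D$, then $J$ with law $(p_j)$, and then $\eta\in G$ with law
\begin{align}
q_J(\eta)=\nu(\eta)a_J(\eta)/\theta_J.
\end{align}
This is a probability measure because $\braket{v_j|\Omega_{F_j}|v_j}=\theta_j$. The output is $Y=(D,J,X\eta)$. To the output $(D,j,g)$ we attach the vector $U_gv_j^\dagger$, which has norm one because $\tau$ is tracial.

Left multiplication by $U_x$ reduces \eqref{eq:sketch} to the case $x=e$, and shows that the cost does not depend on the prior. For $a\in\cA$, traciality and $av_j\in\one_{F_j}\cA$ give
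\begin{align}\label{eq:move}
\braket{U_\eta v_j^\dagger|a}=\braket{U_\eta|av_j}=\sqrt{\mu(F_j)}\braket{U_\eta w_{F_j}|av_j}.
\end{align}
Taking $a=\one$, the squared overlap in \eqref{eq:sketch} is $\mu(F_j)a_j(\eta)$. Using \eqref{eq:move} again,
\begin{align}
\braket{a|E_e|a}\le\bE_D\sum_j\frac{p_j}{\theta_j}\braket{av_j|\Omega_{F_j}|av_j}\le\bE_D\sum_jp_j\,\tau(a^\dagger a\,v_jv_j^\dagger)=\|a\|^2.
\end{align}
Thus $Y$ is a sketch, of cost $\kappa=-\bE\log(\mu(F_J)a_J(\eta))$.

\emph{Step 4: proof of (a)--(c).} By \eqref{eq:decomp}, given $D$, the index $J$ comes from the cell $F_0$ with probability $\mu(F_0)$. The functions of Step 1 vary by at most one on each cell. So \eqref{eq:cells}, \eqref{eq:theta} and \eqref{eq:greedy} give
\begin{align}\label{eq:averages}
\bE\log\frac1{\theta_J}\le S(B|R)+O(\delta_0),\qquad\bE\log\frac1{\mu(F_J)}=O(\delta_0).
\end{align}
By Jensen's inequality, $\bE_{q_j}\log(1/a_j)\le\log(1/\theta_j)$, which proves (a).

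Since $X$ is uniform, $H(X|Y)=H(\eta|D,J)$. Therefore
\begin{align}
H(X|Y)-\kappa=\bE\log\frac{\theta_J\,\mu(F_J)}{\nu(\eta)}.
\end{align}
By \eqref{eq:numax} we have $\nu(\eta)\le\pi(D)\le\max_D(\pi/\zeta)$, so $-\bE\log\nu(\eta)\ge H(X|R)-1$. Together with \eqref{eq:averages} and $H(X|R)-S(B|R)=H(X|BR)$, this proves (b).

The eigenvalues of the average state of $B_{F_j}$ give $\sum_\eta a_j(\eta)\le\max_{F_j}(\mu/\pi)/\mu(F_j)$. By Jensen's inequality and Cauchy--Schwarz,
\begin{align}
H(q_j)\le2\log\sum_\eta\sqrt{q_j(\eta)}\le\log\frac{\sum_\eta a_j(\eta)}{\theta_j}\le\log\frac{\max_{F_j}(\mu/\pi)}{\theta_j\,\mu(F_j)}.
\end{align}
Averaging and using \eqref{eq:spectral} and \eqref{eq:averages} proves (c).

\emph{Step 5: proof of (d).} Fix $(D,j)$. We show that $X\eta$ can be produced by an ordinary measurement on a suitable orbit. Let
\begin{align}
V^1_g=\Big(\bigoplus_{\lambda\in F_j}\lambda(g)\Big)\otimes\one,\qquad V^2_g=\one\otimes\Big(\bigoplus_{\sigma\in D}\sigma(g)\Big),\qquad V_g=V^1_gV^2_g.
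\end{align}
These act by left multiplication on matrices, with the Hilbert--Schmidt inner product. The function $\theta_j^{-1/2}f_{R_D}(\eta)\braket{v_j|U_\eta w_{F_j}}$ is linear in $V_\eta$. It therefore equals $\braket{T|V_\eta}$ for some matrix $T$, and its squared modulus is $q_j(\eta)$.

The operator $\Sigma=\sum_g\ket{V_g}\bra{V_g}$ commutes with left multiplication by each $V_x$, and $\ket\xi=\Sigma^{1/2}\ket T$ is a unit vector. The vectors $\Sigma^{-1/2}\ket{V_g}$ define a measurement on the support of $\Sigma$. On $V_x\ket\xi$ it returns $g$ with probability $|\braket{V_g|V_xT}|^2=q_j(x^{-1}g)$, as required.

Let $\Xi=(V_x\ket\xi)$. Data processing and Lemmas~\ref{lem:two} and \ref{lem:cost} now give
\begin{align}
I(X;X\eta\,|\,W_1W_2,D,J=j)\le S(\Xi|W_1W_2)\le\max_{F_j}c_{B|W_1}+\max_Dc_{R|W_2}
\end{align}
for each value of $(D,j)$. Since $(D,J)$ is independent of $X$, averaging proves (d).
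\end{proof}

\section{Sample complexity of central ensembles}\label{sec:general}
\subsection{An entropy inequality}
\begin{thm}\label{thm:key}
Let $B$ be a central ensemble of pairwise different states with Holevo ratio $K$. Let $R,W_1,W_2,W_3$ be any central ensembles on the same group. Then for every integer $\ell\ge1$, with $u=2^\ell$,
\begin{align}\label{eq:key}
H(X|W_1W_2W_3)\le{}&u\,S(B|W_1)+\ell\,S(R|W_2)+K\ell\,S(B|R)\notag\\
&+\frac{2K}u\big(H(X|W_1W_2)+H(X|W_3)\big)+\frac12.
\end{align}
\end{thm}
\begin{proof}
Using Proposition~\ref{prop:sketch}, let $Y_*$ be a sketch of $W_1W_2$ with reference $W_3$ and cost $\kappa_*$. For $0\le i<\ell$, let $Y_i$ be a sketch of $B^{2^i}$ with reference $R$, satisfying (d) for $W_1,W_2$. Take these variables to be independent given $X$. Put $Q_\ell=Y_*$ and $Q_i=(Y_i,Q_{i+1})$.

We first show that $Q_0$ leaves little entropy in one copy. Let $s_i=S(B^{2^i}|Q_i)$. By (c),
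\begin{align}
s_\ell\le H(X|Y_*)\le H(X|W_1W_2)+H(X|W_3)+\delta.
\end{align}
Apply Lemma~\ref{lem:dpi} to the sketch $Y_i$, with $A=B^{2^i}$ and with the posterior given $Q_{i+1}$ as the prior. By (a) and \eqref{eq:subadd},
\begin{align}
s_i\le s_{i+1}-S(B^{2^i}|Q_{i+1})+2^iS(B|R)+\delta.
\end{align}
Since $S(B^{2^i}|Q_{i+1})\ge s_i$, it follows that $2s_i\le s_{i+1}+2^iS(B|R)+\delta$. Dividing by $2^{i+1}$ and summing,
\begin{align}\label{eq:small}
S(B|Q_0)\le\frac{H(X|W_1W_2)+H(X|W_3)}u+\frac\ell2S(B|R)+2\delta.
\end{align}

Next we show that $Q_0$ leaves much uncertainty about $X$. Let $Q=(Y_0,\ldots,Y_{\ell-1})$. Lemma~\ref{lem:dpi} for $Y_*$ with $A=Q$, combined with \eqref{eq:cmi}, gives $I(X;Q|Y_*)\le I(X;Q|W_1W_2)+\kappa_*$. By \eqref{eq:subadd}, (b) and (d),
\begin{align}
H(X|Q_0)&\ge H(X|Y_*)-\kappa_*-\sum_{i<\ell}I(X;Y_i|W_1W_2)\notag\\
&\ge H(X|W_1W_2W_3)-u\,S(B|W_1)-\ell\,S(R|W_2)-(\ell+1)\delta.\label{eq:large}
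\end{align}

Finally, carry out this construction on $G^N$ for the central ensembles $B^{\times N}$, $R^{\times N}$ and $W_i^{\times N}$. The entropies on the right sides of \eqref{eq:small} and \eqref{eq:large} are multiplied by $N$, while $\delta=C\log(2+N\log n)=o(N)$. Substitute both bounds into Lemma~\ref{lem:kraft}, divide by $N$, and let $N\to\infty$.
\end{proof}

\subsection{Decay of the conditional entropy}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Lemma~\ref{lem:lower}. Write $h_j=h(2^j)$. Given integers $2\le a<j$, put $t=2^{j-2}$ and $\ell=j-a$. Apply Theorem~\ref{thm:key} with
\begin{align}
W_1=W_2=B^t,\qquad W_3=B^{2t},\qquad R=B^u.
\end{align}
Using $S(R|W_2)\le uS(B|B^t)$, then \eqref{eq:convex}, and $h(2t)\le h(u/2)$, we obtain
\begin{align}\label{eq:recursion}
h_j\le8j\,2^{-a}h_{j-3}+2jK\,2^{a-j}h_{j-a-1}+\frac12.
\end{align}

For a positive integer $\beta$, set
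\begin{align}
a=3y+\beta,\qquad j_0=\lceil\log_2K\rceil+\beta+a+y(a+1),\qquad j_1=j_0+\lceil2L/y\rceil.
\end{align}
Since $j_1=O(\Lambda+y^2+y\beta)$, we can choose $\beta=O(\log(2y\Lambda))$ so that $2^\beta\ge32j_1$. We claim that
\begin{align}
h_j\le b_j\coloneqq2+2^{-y(j-j_0)}\log n\qquad\text{for }0\le j\le j_1.
\end{align}
For $j\le j_0$ this follows from $h_j\le\log n$. Let $j_0<j\le j_1$, and assume the claim for smaller indices. Since $b_{j-i}\le2^{yi}b_j$, the recursion \eqref{eq:recursion} gives
\begin{align}
h_j\le\Big(8j\,2^{3y-a}+2jK\,2^{a+y(a+1)-j}\Big)b_j+\frac12\le10j\,2^{-\beta}b_j+\frac12\le b_j.
\end{align}
This proves the claim. As $\log n\le e^L\le2^{2L}$, we conclude that $h(2^{j_1})\le3$. Lemma~\ref{lem:finish} gives $k\le2^{j_1}+O(K\log(2K))$, which implies \eqref{eq:main}. The last statement follows by taking $y=\lceil\Lambda^{1/3}\rceil$.
\end{proof}

\section{Abelian case}\label{sec:abelian}
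The loss in Theorem~\ref{thm:main} arises because $h$ may fall steeply between the numbers of copies used for $R$ and for the $W_i$. On an abelian group we can choose side information whose entropy deficit falls more slowly. We do so by an extremal argument that compares differences of independent variables with their fibres. This device goes back to Katz and Koester \cite{KK}, and we use it in the entropic style of Gowers, Green, Manners and Tao \cite{GGMT}. No Freiman-type structure theorem is needed.

Let $G$ be abelian. We identify a random variable $Z$ on $\hat G$ with the central ensemble whose spectral measure is the law of $Z$. Tensor products correspond to independent sums, and
\begin{align}
H(X|Z)=\mathcal D(Z)\coloneqq\log n-H(Z).
\end{align}
Let $Z_t$ be the walk with step law $\mu$, so that $h(t)=\mathcal D(Z_t)$. Primes denote independent copies. Let $\tilde Z=Z_1-Z_1'$ be independent of all other variables, and define
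\begin{align}
\Delta(Z)\coloneqq H(Z+\tilde Z)-H(Z).
\end{align}
Then $\Delta(-Z)=\Delta(Z)\ge S(B|Z)$.

\begin{prop}\label{prop:contraction}
Under the assumptions of Theorem~\ref{thm:abelian}, there are $P,P'\le\exp(O(\log^2(2\Lambda)))$ such that every $Z$ with $\mathcal D(Z)\ge2P$ satisfies $\mathcal D(Z)\le KP'\Delta(Z)$.
\end{prop}
\begin{proof}
Put $\Gamma=4L$. Let $u=2^\ell$ be the least power of two with $u\ge128K\Gamma^3$, and let $r=2^q$ be the least power of two with $r\ge256\ell\Gamma^3$. Set
\begin{align}
P=2e\Gamma^{2q},\qquad P'=8P(u/K+\ell).
\end{align}
Since $\ell=O(\Lambda)$ and $q=O(\log(2\Lambda))$, these have the stated size.

Fix $Z$ with $\mathcal D(Z)\ge2P$, and fix $\epsilon>\Delta(Z)$. For a tuple of $2^i$ independent variables with $0\le i\le q$, let $\mathcal D$ be the deficit of their sum, and let $\bar\Delta$ be the average of their values of $\Delta$. By compactness, we can choose a tuple $(Z^1,\ldots,Z^{2^i})$ maximizing
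\begin{align}\label{eq:potential}
\frac{(\Gamma^i\mathcal D)^{1+1/L}}{\epsilon+\bar\Delta}.
\end{align}
From now on $\mathcal D>0$ and $\bar\Delta$ refer to this tuple, and $Z^+$ denotes its sum.

\emph{Step 1: the tuple has $r$ members.} Suppose that $i<q$. Adjoining the negatives of independent copies doubles the length and preserves $\bar\Delta$. Maximality therefore gives $\mathcal D(Z^+-(Z^+)')\le\mathcal D/\Gamma$.

Now condition on all the differences $Z^a-(Z^a)'$. The variables $Z^a$ remain independent. The expected deficit of their sum is at least
\begin{align}
\log n-H\big(Z^+\,\big|\,Z^+-(Z^+)'\big)=2\mathcal D-\mathcal D\big(Z^+-(Z^+)'\big)\ge(2-1/\Gamma)\mathcal D.
\end{align}
The expected value of $\Delta$ for the $a$-th conditioned variable is
\begin{align}
H\big(Z^a+\tilde Z,(Z^a)'+\tilde Z\big)-H\big(Z^a,(Z^a)'\big)\le2\Delta(Z^a).
\end{align}
Apply maximality to each conditioned tuple, clear the denominator in \eqref{eq:potential}, and average using Jensen's inequality. This yields $(2-1/\Gamma)^{1+1/L}\le2$. But
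\begin{align}
\tfrac12(2-1/\Gamma)^{1+1/L}\ge\Big(1+\frac{\log2}L\Big)\Big(1-\frac1{4L}\Big)>1,
\end{align}
a contradiction. Hence $i=q$.

\emph{Step 2: choice of side information.} A subtuple of size $r/8$ has average $\Delta$ at most $8\bar\Delta$. By maximality its sum has deficit at most $8\Gamma^3\mathcal D$. The same bound holds for larger subtuples, since adding an independent variable cannot increase the deficit.

At least $r/2$ members have $\Delta(Z^a)\le2\bar\Delta$; list these first. Telescoping the deficits of the partial sums, we find $a$ with $r/8<a\le r/4$ and
\begin{align}
\mathcal D(Z^1+\cdots+Z^{a-1})-\mathcal D(Z^1+\cdots+Z^a)\le64\Gamma^3\mathcal D/r.
\end{align}
Let both $R$ and $W_1$ have the law of $Z^a$. Let $W_2=Z^1+\cdots+Z^{a-1}$ and $W_3=Z^{a+1}+\cdots+Z^r$. Then Theorem~\ref{thm:key} gives
\begin{align}
\mathcal D\le2(u+K\ell)\bar\Delta+\Big(\frac{64\ell\Gamma^3}r+\frac{32K\Gamma^3}u\Big)\mathcal D+\frac12.
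\end{align}
The coefficient of $\mathcal D$ on the right is at most $1/2$, so
\begin{align}\label{eq:extremal}
\mathcal D\le4(u+K\ell)\bar\Delta+1.
\end{align}

\emph{Step 3: comparison with $Z$.} For the one-member tuple $(Z)$, the value of \eqref{eq:potential} is at least $\mathcal D(Z)/(2\epsilon)$. Since $\mathcal D^{1/L}\le(\log n)^{1/L}\le e$, maximality implies
\begin{align}\label{eq:compare}
\mathcal D\ge\frac{\mathcal D(Z)}P\cdot\frac{\epsilon+\bar\Delta}\epsilon.
\end{align}
In particular $\mathcal D\ge2$, so \eqref{eq:extremal} gives $\mathcal D\le8(u+K\ell)\bar\Delta$. Substituting into \eqref{eq:compare} gives $\mathcal D(Z)\le KP'\epsilon$. Now let $\epsilon$ decrease to $\Delta(Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abelian}]
By Proposition~\ref{prop:contraction}, the deficit of the symmetrized walk $Z_s-Z_s'$ shrinks by a factor $1-1/(KP')$ per step as long as it is at least $2P$. So it is at most $2P$ at time $s=\lceil KP'L\rceil$.

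The entropic Ruzsa triangle inequality \cite{Ruzsa,Tao} states that
\begin{align}
H(A_1-A_2)+H(A_3)\le H(A_1+A_3)+H(A_2+A_3)
\end{align}
for independent variables on an abelian group. Take $A_1,A_2$ distributed as $Z_s$ and $A_3$ as $Z_t$. This gives $2h(t+s)\le h(t)+2P$ for all $t$, and hence $h(\lceil2L\rceil s)\le2P+1$. Lemma~\ref{lem:finish} yields
\begin{align}
k=O\big(KP'L^2+PK\log(2K)\big)\le K\exp\big(O(\log^2(2\Lambda))\big).
\end{align}
The lower bound is Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixing}]
Let $B$ be the central ensemble with spectral measure $\mu$. Its states are pairwise different by ergodicity, and its Holevo ratio is the stated $K$. From the state $\sigma$, the chain has law $\delta_\sigma*\mu^{*t}$ at time $t$. Convolution with $\delta_\sigma$ fixes $\pi$ and contracts total variation, so the trivial representation is a worst starting state. The pretty good measurement is optimal for GU pure states, so \eqref{eq:pgm} and majority voting give $t_{\mathrm{mix}}(1/4)=\Theta(k)$, as in \cite{ZL}. Now apply Theorems~\ref{thm:main} and \ref{thm:abelian}.
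\end{proof}

\section{Conclusion}
For central pure state ensembles, the entropies of one copy of the subensembles determine the sample complexity up to a factor that is subpolynomial in $K\log n$. Within this class, a nearly optimal lower bound can always be proved by Holevo's theorem. Conversely, showing that every set of states has large entropy relative to the logarithm of its size proves that a measurement using few copies exists. We make no claim about the efficiency of that measurement or of computing $K$.

Two questions remain open. The first is whether the overhead can be made polynomial in $\Lambda$ for all finite groups; our lower bound on it is only linear. The second is whether a similar converse holds for arbitrary pure or mixed ensembles. Our proof does not cover general Gelfand pairs, such as that of the quantum coupon collector. Lemma~\ref{lem:dpi} needs no symmetry, but our construction of sketches does: it uses that every top eigenvector $v_j$ is obtained from the generator by a right multiplication, which commutes with the group action.

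\begin{thebibliography}{99}
\bibitem{ZL} J. Zhou and F. Leditzky, ``A mixing time method for estimating the sample complexity of quantum state discrimination,'' arXiv:2609.40182, 2026.
\bibitem{BK} H. Barnum and E. Knill, ``Reversing quantum dynamics with near-optimal quantum and classical fidelity,'' \emph{J. Math. Phys.} 43, 2002.
\bibitem{HW} A. W. Harrow and A. Winter, ``How many copies are needed for state discrimination?'' \emph{IEEE Trans. Inf. Theory} 58, 2012.
\bibitem{Mon} A. Montanaro, ``Pretty simple bounds on quantum state discrimination,'' arXiv:1908.08312, 2019.
\bibitem{Cheng} H.-C. Cheng, N. Datta, N. Liu, T. Nuradha, R. Salzmann, and M. M. Wilde, ``An invitation to the sample complexity of quantum hypothesis testing,'' \emph{npj Quantum Inf.} 11, 2025.
\bibitem{ABDY} S. Arunachalam, S. Bravyi, A. Dutt, and T. J. Yoder, ``Optimal algorithms for learning quantum phase states,'' \emph{Proc. TQC}, 2023.
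\bibitem{HL} M. Hayashi and Y. Lu, ``Exact critical curve for uniform stabilizer-state identification,'' arXiv:2610.00266, 2026.
\bibitem{Holevo} A. S. Holevo, ``Bounds for the quantity of information transmitted by a quantum communication channel,'' \emph{Probl. Inf. Transm.} 9, 1973.
\bibitem{Haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, ``Sample-optimal tomography of quantum states,'' \emph{IEEE Trans. Inf. Theory} 63, 2017.
\bibitem{HN} S. Bab Hadiashar and A. Nayak, ``Optimal lower bounds for quantum learning via information theory,'' \emph{IEEE Trans. Inf. Theory} 70, 2024.
\bibitem{YB} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.} 27, 1999.
\bibitem{HO} J. Hermon and S. Olesker-Taylor, ``Cutoff for almost all random walks on abelian groups,'' arXiv:2102.02809, 2021.
\bibitem{DR} D. Dadush and O. Regev, ``Towards strong reverse Minkowski-type inequalities for lattices,'' \emph{Proc. FOCS}, 2016; arXiv:1606.06913.
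\bibitem{RS} O. Regev and N. Stephens-Davidowitz, ``A reverse Minkowski theorem,'' \emph{Ann. of Math.} 199, 2024.
\bibitem{BHS} G. Blachar, J. Hermon, and J. Salez, ``Cutoff on abelian groups,'' arXiv:2611.23180, 2026.
\bibitem{BDLT} G. Benkart, P. Diaconis, M. W. Liebeck, and P. H. Tiep, ``Tensor product Markov chains,'' \emph{J. Algebra} 561, 2020.
\bibitem{HJW} P. Hayden, R. Jozsa, and A. Winter, ``Trading quantum for classical resources in quantum data compression,'' \emph{J. Math. Phys.} 43, 2002.
\bibitem{Wilde} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed., Cambridge University Press, 2017.
\bibitem{Hayashi} M. Hayashi, ``Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing,'' \emph{J. Phys. A} 35, 2002.
\bibitem{KK} N. H. Katz and P. Koester, ``On additive doubling and energy,'' \emph{SIAM J. Discrete Math.} 24, 2010.
\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners, and T. Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.} 201, 2025.
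\bibitem{Ruzsa} I. Z. Ruzsa, ``Sumsets and entropy,'' \emph{Random Structures Algorithms} 34, 2009.
\bibitem{Tao} T. Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.} 19, 2010.
\end{thebibliography}
\end{document}
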